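\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\Ot}{\widetilde O}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cE}{\mathcal E}
\begin{document}

\begin{center}
{\Large\bf Second-order accurate Bayesian jackknife empirical likelihood with complex surveys}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}\quad
Shang and Chen (2023b) showed that the jackknife pseudo-empirical likelihood posterior for a $U$-statistic parameter is approximately normal near its mode. We replace their local expansion by a finite-sample expansion in total variation, valid under every sampling design. Without auxiliary information, we obtain a necessary and sufficient condition for posterior normality. Normality does not ensure coverage: with the usual pseudo-values, the coverage of the credible intervals can tend to zero. We therefore use design-weighted pseudo-values. Under stratified Rao--Sampford or rejective sampling, the resulting intervals are asymptotically valid for nondegenerate, uniformly square integrable kernels of any degree. Under moment and Cram\'er conditions we find the $n^{-1/2}$ term of the coverage error. We then construct a data-dependent prior under which all posterior quantiles have coverage error $O(n^{-1+\epsilon})$ for every $\epsilon>0$. The results allow auxiliary constraints, calibration weights and non-negligible sampling fractions.

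\medskip
\noindent{\bf Keywords}\quad
Bernstein--von Mises theorem; Jackknife empirical likelihood; Unequal probability sampling; Edgeworth expansion; Probability matching prior.

\section{Introduction}

Many quantities reported from sample surveys, among them variances, Gini mean differences and rank correlations, are $U$-statistics of a finite population. Their estimators are often skewed, and interval estimates should reflect both this skewness and the sampling design. The empirical likelihood of Owen (1988) is a natural tool, because it lets the data determine the shape of the interval.

Chen and Sitter (1999) adapted empirical likelihood to unequal probability sampling by weighting the terms of the log-likelihood. Wu and Rao (2006) calibrated the resulting likelihood ratio by a design effect. For $U$-statistics of independent data, Jing et al.\ (2009) applied empirical likelihood to jackknife pseudo-values. Shang and Chen (2023a) combined the two devices.

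Bayesian use of empirical likelihood goes back to Lazar (2003), and the jackknife version is due to Cheng and Zhao (2019). In surveys, Rao and Wu (2010) established first-order validity of credible intervals for a mean. Zhao et al.\ (2020) did so for parameters defined by estimating equations when the sampling fraction is small. More recent work treats parametric models for the sampling weights (Morikawa et al., 2026) and subsampled approximations to pseudo-posteriors for independent data (Zhao and Tang, 2026). Our starting point is Shang and Chen (2023b), who defined the jackknife pseudo-empirical likelihood posterior for survey data. Their main theorem states that its logarithm is quadratic, up to $o_p(1)$, within $O_p(n^{-1/2})$ of the mode. The theorem does not control the mass outside this neighbourhood, gives no rate, and does not relate the mode to the population parameter.

Higher-order results are available for independent observations. Zhong and Ghosh (2016) expanded the empirical likelihood posterior. For a mean, Fang and Mukerjee (2006) showed that no data-free prior removes the $n^{-1/2}$ coverage error of its quantiles, and Mukerjee (2008) found data-dependent priors that remove this term and the next. Edgeworth expansions for nonlinear statistics under simple random sampling were proved by Kokic and Weber (1990), Bloznelis and G\"otze (2002) and Bloznelis (2003). Mirakhmedov et al.\ (2015) and Wang et al.\ (2022) treated totals and means under several other designs. We know of no design-based second-order theory for empirical likelihood posteriors, even for a mean.

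This article develops such a theory for $U$-statistics. Section 2 defines the weighted pseudo-values and the posteriors. In Section 3, Theorem \ref{t1} gives a global, finite-sample form of the theorem of Shang and Chen (2023b), with no condition on the design. Theorem \ref{t2} proves valid coverage under second moments. Theorem \ref{t3} identifies the leading coverage error, and Theorem \ref{t4} removes it. Section 4 gives two examples, one of which shows that unweighted pseudo-values can lead to zero limiting coverage. Section 5 concludes, and the proofs are in the Appendix.

\section{Methodology}

Let $U=\{1,\dots,N\}$ be a finite population with strata $U_1,\dots,U_H$, where $H=1$ is allowed. Unit $i$ carries a response $y_i$ and an auxiliary vector $x_i$. Write $P_Nf=N^{-1}\sum_{i\in U}f_i$. The population mean of $x$ is known, and we subtract it so that $P_Nx=0$. When there is no auxiliary information we say that $x$ is empty, and all terms containing it are dropped.

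Let $h$ be a symmetric kernel of degree $m$. The letter $J$ denotes an $m$-element subset of $U$, and $h_J=h(y_i:i\in J)$. The parameter of interest is
\[
\theta_N=\binom Nm^{-1}\sum_{J\subset U}h_J .
\]
A sample $s$ of size $n>m$ is drawn with inclusion probabilities $\pi_i\in(0,1)$. Put $s_l=s\cap U_l$, $q_i=1-\pi_i$, $d_i=1/\pi_i$, $\hat N=\sum_{i\in s}d_i$ and $\tilde d_i=d_i/\hat N$. For a set $K$ of units let $d_K=\prod_{i\in K}d_i$, and let $M=\sum_{J\subset s}d_J$. We define
\begin{equation}\label{pv}
\hat\theta=\frac1M\sum_{J\subset s}d_Jh_J,\qquad
\hat v_i=\hat\theta+\frac{n-1}{n-m}\,\frac1{M\tilde d_i}\sum_{J\subset s,\,J\ni i}d_J(h_J-\hat\theta).
\end{equation}
Design-weighted $U$-statistics go back at least to Folsom (1984). The last sum in (\ref{pv}) equals $M^{(-i)}(\hat\theta-\hat\theta^{(-i)})$, where the superscript indicates deletion of unit $i$. With equal weights, $\hat v_i$ is therefore the usual pseudo-value $n\hat\theta-(n-1)\hat\theta^{(-i)}$. In all cases $\sum_s\tilde d_i\hat v_i=\hat\theta$.

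Given positive weights $w_i$ with sum one, values $v_i$ and a scale $n^*>0$, let
\begin{equation}\label{ell}
\ell(\theta)=n^*\sup\Big\{\sum_{s}w_i\log\frac{p_i}{w_i}:\ p_i>0,\ \sum_sp_i=1,\ \sum_sp_iv_i=\theta,\ \sum_sp_ix_i=0\Big\},
\end{equation}
where $\sup\emptyset=-\infty$. A prior density $\varpi$ gives the posterior $\Pi$ with density proportional to $\varpi(\theta)e^{\ell(\theta)}$. We write $\theta_\alpha$ for its $\alpha$-quantile, $0<\alpha<1$. The three posteriors of Shang and Chen (2023b) have this form, with $\varpi=1$ and with the pseudo-values of the \emph{unweighted} $U$-statistic as the $v_i$.

\subsection{The posterior with basic design weights}

Let $\hat x=\sum_s\tilde d_ix_i$ and $\hat\Sigma=\sum_s\tilde d_i(x_i-\hat x)(x_i-\hat x)^\top$. The regression coefficient, residuals and regression estimator are
\[
\hat B=\hat\Sigma^{-1}\sum_s\tilde d_i(x_i-\hat x)\hat v_i,\qquad
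\hat r_i=\hat v_i-\hat\theta-\hat B^\top(x_i-\hat x),\qquad
\tilde\theta=\hat\theta-\hat B^\top\hat x .
\]
We estimate the variance of $\tilde\theta$ in the manner of H\'ajek (1964), without joint inclusion probabilities:
\[
\hat\sigma^2=\sum_{l=1}^H\sum_{i\in s_l}q_i(\tilde d_i\hat r_i-\bar r_l)^2,\qquad
\bar r_l=\frac{\sum_{s_l}q_i\tilde d_i\hat r_i}{\sum_{s_l}q_i}.
\]
The posterior $\Pi_d$ is obtained from (\ref{ell}) with $w_i=\tilde d_i$, $v_i=\hat v_i$ and $n^*=\sum_s\tilde d_i\hat r_i^2/\hat\sigma^2$.

\subsection{The posterior with calibration weights}

The regression weights $\tilde w_i=\tilde d_i\{1-\hat x^\top\hat\Sigma^{-1}(x_i-\hat x)\}$ sum to one and satisfy $\sum_s\tilde w_ix_i=0$ and $\sum_s\tilde w_i\hat v_i=\tilde\theta$. The posterior $\Pi_w$ is obtained from (\ref{ell}) by omitting the constraint on $x$ and taking $w_i=\tilde w_i$, $v_i=\hat v_i$ and $n^*=\sum_s\tilde w_i(\hat v_i-\tilde\theta)^2/\hat\sigma^2$. If $x$ is empty, then $\Pi_w=\Pi_d$.

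On samples for which a construction fails, for instance because some $\tilde w_i\le0$, the posterior may be defined arbitrarily. The proofs show that these samples have negligible probability.

\section{Main results}

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $z_\alpha=\Phi^{-1}(\alpha)$, and $d_{TV}$ for total variation distance. Positive constants $c$ and $C$ may change from line to line.

\subsection{Posterior normality under an arbitrary design}

Consider (\ref{ell}) with any $w_i,v_i,x_i$ and $n^*$. Let $\bar x$ and $\Sigma_w$ be the $w$-weighted mean and covariance matrix of $x$. Let $\theta^*$ and $e_i$ be the intercept and the residuals in the $w$-weighted least squares regression of $v$ on $x$. Assume that $\Sigma_w$ is invertible and that $S^2=\sum_sw_ie_i^2>0$. Put $\tau=S/\sqrt{n^*}$ and
\[
u_i=\begin{pmatrix}e_i/S\\ \Sigma_w^{-1/2}(x_i-\bar x)\end{pmatrix},\qquad
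b=-\sqrt{n^*}\,\Sigma_w^{-1/2}\bar x,\qquad
\Delta=\frac{1+|b|^2}{\sqrt{n^*}}\max_{i\in s}|u_i| .
\]
Define $c_0,\dots,c_3$ by the polynomial identity
\begin{equation}\label{ck}
\sum_{k=0}^3c_kt^k=\frac1{3\sqrt{n^*}}\sum_sw_i\{(t,b^\top)u_i\}^3 .
\end{equation}

\begin{thm}\label{t1}
Let $\varpi=1$.

{\rm(i)} There are absolute constants $\Delta_0>0$ and $C$ such that, if $\Delta\le\Delta_0$, the posterior is proper and the posterior density $f$ of $t=(\theta-\theta^*)/\tau$ satisfies
\begin{equation}\label{tv}
\int_{\mathbb R}\big|f(t)-\phi(t)\{1+c_1t+c_2(t^2-1)+c_3t^3\}\big|\,dt\le C\Delta^2 .
\end{equation}
Moreover $|c_1|,|c_2|,|c_3|\le\Delta$, so that $d_{TV}\{\Pi,\mathcal N(\theta^*,\tau^2)\}\le C\Delta$.

{\rm(ii)} If $x$ is empty, then along any sequence of data sets $d_{TV}\{\Pi,\mathcal N(\theta^*,\tau^2)\}\to0$ if and only if $\Delta\to0$.
\end{thm}

The theorem is deterministic. Under any design, the equivalence in (ii) therefore also holds for convergence in probability. For empty $x$ we have $\Delta=\max_s|v_i-\theta^*|/(S\sqrt{n^*})$. Shang and Chen (2023b) assume a bound on the kernel that gives $\max_s|v_i|=o_p(n^{1/2})$, and their argument treats $n^*S^2$ as being of order $n$. In that setting $\Delta=o_p(1)$. Theorem \ref{t1} then gives convergence of the whole posterior, without their condition on $\hat N$.

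\subsection{Design-based coverage}

From now on we consider a sequence of populations with $n\to\infty$, while $m$, $H$ and the dimension of $x$ stay fixed. All probabilities refer to the design.

For $|K|=k\le m$, let $h^{(k)}_K$ be the average of $h_J-\theta_N$ over all $J\supset K$. Put
\[
g_i=mh^{(1)}_i,\qquad\Sigma=P_N(xx^\top),\qquad B=\Sigma^{-1}P_N(xg),\qquad r_i=g_i-B^\top x_i .
\]
Let $\omega_i=\pi_iq_i$ and $D_l=\sum_{U_l}\omega_i$. Define $\sigma>0$ and $a_i$ by
\begin{equation}\label{a}
\sigma a_i=\frac{r_i}{N\pi_i}-\frac1{ND_l}\sum_{j\in U_l}q_jr_j\quad(i\in U_l),\qquad\sum_U\omega_ia_i^2=1 .
\end{equation}
Then $\sum_{U_l}\omega_ia_i=0$ for each $l$, and $\sigma^2$ is H\'ajek's approximation to the design variance of $N^{-1}\sum_sd_ir_i$. We use the following conditions.

\medskip
\noindent{\bf (C1)}\quad The strata are sampled independently, by Rao--Sampford or rejective sampling with inclusion probabilities $\pi_i$. Also $c\le N\pi_i/n\le C$ for all $i$, and $D_l\ge cn$ for all $l$.

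\noindent{\bf (C2)}\quad $n\sigma^2\ge c$, and the eigenvalues of $\Sigma$ are at least $c$.

\noindent{\bf (C3)}\quad For uniformly chosen $J$ and $i$, the variables $h_J^2$ and $|x_i|^2$ are uniformly integrable along the sequence of populations.
\medskip

Both designs in (C1) have fixed size in each stratum. The Rao--Sampford design (Sampford, 1967) selects $s_l$ with probability proportional to $(\sum_{s_l}q_i)\prod_{s_l}(\pi_i/q_i)$. It includes simple random sampling and is the design simulated by Shang and Chen (2023b). The rejective design has probabilities proportional to $\prod_{s_l}\lambda_i$, with the $\lambda_i>0$ chosen to give the required $\pi_i$. The sampling fraction need not tend to zero. Condition (C2) excludes degenerate kernels.

By a \emph{fixed prior} we mean a bounded, positive, twice continuously differentiable function on $\mathbb R$ that does not depend on $n$, such as $\varpi=1$.

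\begin{thm}\label{t2}
Assume {\rm(C1)--(C3)}, and let $\Pi$ be $\Pi_d$ or $\Pi_w$ with a fixed prior. Then $(\tilde\theta-\theta_N)/\sigma$ converges in law to $\mathcal N(0,1)$, and
\[
d_{TV}\{\Pi,\mathcal N(\tilde\theta,\sigma^2)\}=o_p(1),\qquad
\sup_\alpha|\Pr(\theta_N\le\theta_\alpha)-\alpha|\to0 .
\]
\end{thm}

\subsection{Second-order coverage and a matching prior}

For rates we need two further conditions.

\medskip
\noindent{\bf (C4)}\quad For every $p$, both $\binom Nm^{-1}\sum_J|h_J|^p$ and $P_N|x|^p$ are bounded.

\noindent{\bf (C5)}\quad For all $\delta>0$ and $0<\epsilon<1/2$,
\[
\limsup_{n\to\infty}\ \sup_{\delta\le|t|\le n^{1/2-\epsilon}}\Big|\frac1{D_1}\sum_{j\in U_1}\omega_j\exp\Big(\ii t\,\frac{nr_j}{N\pi_j}\Big)\Big|<1 .
\]

Condition (C5) is a finite population form of Cram\'er's condition. It is needed in one stratum only.

To state the expansion, put $\psi_{ij}=m(m-1)h^{(2)}_{\{i,j\}}$, with $\psi_{ij}=0$ if $i=j$ or $m=1$. With unrestricted sums running over $U$, let
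\begin{gather*}
\mu_i=q_ia_i/N,\qquad\kappa=\sum_i\omega_i(q_i-\pi_i)a_i^3,\qquad\chi_{ij}=\psi_{ij}-mg_i-mg_j,\\
\beta_j=\Sigma^{-1}\Big(x_jr_j+\frac1N\sum_ix_i\chi_{ij}\Big),\qquad F^0_{ij}=\tfrac12\chi_{ij}-x_i^\top\beta_j .
\end{gather*}
For an array $F=(F_{ij})$ define
\[
\cE_F(z)=\frac1\sigma\Big\{\sum_i\frac{q_iF_{ii}}{N^2\pi_i}-\sum_{l=1}^H\sum_{i,j\in U_l}\frac{q_iq_jF_{ij}}{N^2D_l}+(z^2-1)\sum_{i,j}\mu_i\mu_jF_{ij}\Big\}.
\]
The bias and skewness of $(\tilde\theta-\theta_N)/\hat\sigma$ enter through
\begin{equation}\label{A}
\begin{split}
A_0&=-\frac\kappa6+\cE_{F^0}(0),\\
A_2&=-\frac16\sum_i\omega_i(2-\pi_i)a_i^3-\frac1\sigma\sum_{i,j}\mu_i\mu_j\big(\tfrac12\chi_{ij}+B^\top x_j\big).
\end{split}
\end{equation}
The shape of the likelihood enters through a number $\gamma$ and an array $F^1$. For $\Pi_d$ these are
\[
\gamma=\frac{\sigma P_Nr^3}{3(P_Nr^2)^2},\qquad
F^1_{ij}=x_i^\top\Sigma^{-1}\Big\{P_N(rxx^\top)\Sigma^{-1}x_j+\frac{P_N(xr^2)}{P_Nr^2}\,r_j\Big\}.
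\]
For $\Pi_w$, replace $r$ by $g$ in the two moments in $\gamma$, and take $F^1=0$.

\begin{thm}\label{t3}
Assume {\rm(C1)}, {\rm(C2)} and {\rm(C4)}, and let $\Pi$ be $\Pi_d$ or $\Pi_w$ with a fixed prior. Then
\[
d_{TV}\{\Pi,\mathcal N(\tilde\theta,\hat\sigma^2)\}=O_p(n^{-1/2}),\qquad
\sup_\alpha|\Pr(\theta_N\le\theta_\alpha)-\alpha|=O(n^{-1/2}).
\]
If {\rm(C5)} also holds, then for every $\epsilon>0$, uniformly in $\alpha$,
\[
\Pr(\theta_N\le\theta_\alpha)=\alpha+\phi(z_\alpha)R(z_\alpha)+O(n^{-1+\epsilon}),
\]
where
\[
R(z)=A_0+A_2z^2+\gamma(z^2+2)+\cE_{F^1}(z)+\sigma\varpi'(\theta_N)/\varpi(\theta_N).
\]
Since $R$ is even, equal-tailed intervals have coverage error $O(n^{-1+\epsilon})$.
\end{thm}

The coefficients of $R$ are $O(n^{-1/2})$, and a fixed prior changes only its constant term. So in general no fixed prior improves the rate $n^{-1/2}$ for the separate tail errors; see Example 4.2.

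A data-dependent prior does improve it. Put $\hat g_i=\hat v_i-\hat\theta$, and $\hat a_i=(\tilde d_i\hat r_i-\bar r_l)/\hat\sigma$ for $i\in s_l$. Let $\hat\psi_{ij}$ be $m(m-1)$ times the $d_J$-weighted average of $h_J-\hat\theta$ over $\{i,j\}\subset J\subset s$, and zero if $i=j$ or $m=1$. Define $\hat A_0$ and $\hat A_2$ by substituting $\hat g,\hat a,\hat\psi,\hat r,\hat B,\hat\Sigma,\hat\sigma$ and $\hat N$ in (\ref{A}) and its ingredients, and replacing each sum $\sum_{i\in U}$ by $\sum_{i\in s}d_i$. Let $c_1,c_2,c_3$ be the coefficients (\ref{ck}) of the likelihood in use. With $t=(\theta-\tilde\theta)/\hat\sigma$, set
\begin{equation}\label{prior}
\hat\varpi(\theta)=1+\tanh\big\{(2\hat A_2-\hat A_0-c_1)t-c_2t^2-(\hat A_2+c_3)t^3\big\}.
\end{equation}

\begin{thm}\label{t4}
Assume {\rm(C1)}, {\rm(C2)}, {\rm(C4)} and {\rm(C5)}, and let $\Pi$ be $\Pi_d$ or $\Pi_w$ with the prior {\rm(\ref{prior})}. Then, for every $\epsilon>0$,
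\[
\sup_\alpha|\Pr(\theta_N\le\theta_\alpha)-\alpha|=O(n^{-1+\epsilon}).
\]
\end{thm}

The use of a data-dependent matching prior follows Mukerjee (2008). The coefficients are chosen to invert an Edgeworth expansion, as in Hall (1983), and the bounded form of (\ref{prior}) is modelled on the skewing factors of Azzalini (1985).

\section{Examples}

\subsection*{Example 4.1: population variance}

Let $h(y,y')=(y-y')^2/2$, let $x$ be empty and $y$ bounded, and assume (C1). Write $\bar y_s$ and $T_n$ for the unweighted sample mean and variance. The unweighted pseudo-values are
\[
v_i=nT_n-(n-1)T_{n-1}^{(-i)}=\frac{n(y_i-\bar y_s)^2-T_n}{n-2}.
\]
Let $\bar y_\pi=n^{-1}\sum_U\pi_iy_i$. Lemmas \ref{l2} and \ref{l3} below give $\bar y_s=\bar y_\pi+o_p(1)$ and
\[
\sum_s\tilde d_iv_i=P_N(y-\bar y_\pi)^2+o_p(1)=\theta_N+(\bar y_\pi-P_Ny)^2+o_p(1).
\]
Suppose that $|\bar y_\pi-P_Ny|$ and the population variance of $(y-\bar y_\pi)^2$ are bounded away from zero. For any $n^*\to\infty$, Theorem \ref{t1} shows that the flat-prior posterior built on these $v_i$ concentrates at $\sum_s\tilde d_iv_i$. Hence every equal-tailed interval of fixed level has coverage tending to zero. The bias is quadratic in $\bar y_\pi-P_Ny$, so it can be hard to see at moderate sample sizes.

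For instance, take $H=1$, $y_i=i/N$, $\pi_i\propto1+y_i$ and $n/N\to f\le1/2$. Then $\bar y_\pi\to5/9$ and $P_Ny\to1/2$, so the unweighted pseudo-values fail. On the other hand,
\[
\frac{nr_i}{N\pi_i}=\frac{3\{(y_i-1/2)^2-1/12\}}{2(1+y_i)}+O(N^{-1}).
\]
The average in (C5) is thus a Riemann sum that approaches, uniformly for $|t|\le\sqrt n$, the characteristic function of an absolutely continuous law. Conditions (C1)--(C5) all hold, and Theorems \ref{t2}--\ref{t4} apply to the weighted pseudo-values (\ref{pv}).

\subsection*{Example 4.2: population mean}

Let $h(y)=y$, let $x$ be empty, and take a simple random sample with fraction $f=n/N$. Under the conditions of Theorem \ref{t3}, put $\varkappa=P_Nr^3(P_Nr^2)^{-3/2}\{n(1-f)\}^{-1/2}$. Then $A_0=-(1-2f)\varkappa/6$, $A_2=-(2-f)\varkappa/6$ and $\gamma=(1-f)\varkappa/3$. For the flat prior,
\[
R(z)=\frac\varkappa6\,(3-2f-fz^2).
\]
If $f$ and the population skewness are bounded away from zero, the one-sided coverage error, maximized over $\alpha$, has exact order $n^{-1/2}$ for every fixed prior. Setting $f=0$ recovers the error $\varkappa/2$ known for independent data. The argument of $\tanh$ in (\ref{prior}) is then $-\varkappa t/2$ to leading order, in agreement with the prior of Mukerjee (2008).

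\section{Conclusion}

The distance of the jackknife pseudo-empirical likelihood posterior from normality is controlled, under every design, by the observable quantity $\Delta$. Correct coverage in general requires that the design weights also enter the pseudo-values. With this change the credible intervals are valid under stratified Rao--Sampford and rejective sampling, and the prior (\ref{prior}) makes each tail error accurate to order $n^{-1+\epsilon}$.

We have not shown that $\epsilon$ can be removed, and we have not sought the smallest number of moments in (C4). The coverage theorems do not include degenerate kernels, multistage designs or a growing number of strata. The small-sample behaviour of the matching prior remains to be studied numerically.

\appendix
\section{Proofs}

\begin{proof}[Proof of Theorem \ref{t1}]
(i) We have $\sum w_iu_i=0$ and $\sum w_iu_iu_i^\top=I$, so $u^*=\max|u_i|\ge1$. The last two constraints in (\ref{ell}) are equivalent to $\sum p_iu_i=\lambda$, where $\lambda=(t,b^\top)^\top/\sqrt{n^*}$.

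Suppose that $u^*|\lambda|\le1/4$. Then $p_i=w_i(1+\lambda^\top u_i)$ is feasible. For every feasible $p$, Jensen's inequality gives
\[
\sum w_i\log\Big\{\frac{p_i}{w_i}(1-\lambda^\top u_i+|\lambda|^2)\Big\}\le\log\sum p_i(1-\lambda^\top u_i+|\lambda|^2)=0 .
\]
Therefore
\[
\sum w_i\log(1+\lambda^\top u_i)\le\ell/n^*\le-\sum w_i\log(1-\lambda^\top u_i+|\lambda|^2).
\]
Since $\sum w_i(\lambda^\top u_i)^4\le u^{*2}|\lambda|^4$, Taylor's formula shows that both bounds equal
\[
-\tfrac12|\lambda|^2+\tfrac13\sum w_i(\lambda^\top u_i)^3+O(u^{*2}|\lambda|^4).
\]
From (\ref{ck}), $|c_k|\le u^*|b|^{3-k}/\sqrt{n^*}\le\Delta$ for $k=1,2,3$. Also $u^*|\lambda|\le\Delta(1+|t|)$. Put $\Lambda(t)=\ell+|b|^2/2-c_0$ and $c(t)=c_1t+c_2t^2+c_3t^3$. We have shown that
\[
\Lambda(t)=-t^2/2+c(t)+O\{\Delta^2(1+t^4)\}\qquad\text{if }\Delta(1+|t|)\le1/4 .
\]
Let $t_0=\delta/\Delta$. If the absolute constants $\delta$ and $\Delta_0\le\delta/4$ are small enough, then $|\Lambda(t)+t^2/2|\le1+t^2/4$ for $|t|\le t_0$. On this range,
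\[
\big|e^{\Lambda(t)}-e^{-t^2/2}\{1+c(t)\}\big|\le C\Delta^2(1+t^8)e^{-t^2/4}.
\]
The function $\Lambda$ is concave, because (\ref{ell}) maximizes a concave function under linear constraints. Since $|\Lambda(0)|\le1$, $\Lambda(\pm t_0)\le1-t_0^2/4$ and $t_0\ge4$, it follows that $\Lambda(t)\le1-t_0|t|/8$ for $|t|\ge t_0$. Thus $\int|e^\Lambda-e^{-t^2/2}(1+c)|\le C\Delta^2$. In particular $\int e^\Lambda=\sqrt{2\pi}(1+c_2)+O(\Delta^2)$, and normalizing gives (\ref{tv}).

(ii) Sufficiency follows from (i). Suppose that the distance tends to zero. The posterior is supported in $|t|\le u^*\sqrt{n^*}$, so $u^*\sqrt{n^*}\to\infty$. After a reflection, we may assume that $u_j=u^*$ for some $j$.

For $\nu=t/(u^*\sqrt{n^*})\in[0,1/2]$, the vector $p_i=(1-\nu)w_i+\nu1\{i=j\}$ is feasible. Hence $0\ge\ell\ge n^*\log(1-\nu)\ge-2t/\Delta$. For each fixed $k\ge1$, the posterior mass of $\{k-1\le t\le k\}$ is therefore eventually at least $e^{-2k/\Delta}$ times that of $\{0\le t\le1\}$. If $\Delta\ge\delta>0$ along a subsequence, we obtain $\Phi(k)-\Phi(k-1)\ge ce^{-2k/\delta}$ for all $k$, which is false.
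\end{proof}

The remaining proofs rest on four lemmas. We assume (C1) throughout and take $n$ large. Let $I_i=1\{i\in s\}$, $\eta_i=I_i-\pi_i$ and $\xi_i=\eta_i/\pi_i$. For an array $f$ with $k$ indices, put
\[
|f|_p^p=N^{-k}\sum\nolimits^{\ne}|f_{i_1\dots i_k}|^p,\qquad
G_kf=N^{-k}\sum\nolimits^{\ne}f_{i_1\dots i_k}\xi_{i_1}\cdots\xi_{i_k},
\]
where $\sum^{\ne}$ runs over tuples of distinct units. For $k=0$, $f$ is a number and $G_0f=f$. Write $G=G_1$, so that $\hat N=N(1+G1)$. Since the stratum sample sizes are fixed,
\[
Gr=\sigma L,\qquad\text{where }L=\sum_Ua_i\eta_i .
\]

Let $\Pr_0$ and $E_0$ refer to Poisson sampling, under which the $I_i$ are independent with means $\pi_i$. Put
\[
Z_l=D_l^{-1/2}\sum_{U_l}\eta_i,\qquad X_l=D_l^{-1}\sum_{U_l}q_i\eta_i,\qquad Y=\prod_{l=1}^H(1+X_l).
\]
Because $1+X_l=D_l^{-1}\sum_{s_l}q_i$, the Rao--Sampford design has density proportional to $Y1\{Z=0\}$ with respect to $\Pr_0$, and $0\le Y1\{Z=0\}\le C$.

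A sum of independent Bernoulli variables with integer mean has its mode at the mean (Darroch, 1964). With Chebyshev's inequality this gives $\Pr_0(Z=0)\ge cn^{-H/2}$. Bernstein's inequality gives $\Pr_0(X_l<-1/2)\le e^{-cn}$. Hence
\begin{equation}\label{norm}
E_0(Y1\{Z=0\})\ge cn^{-H/2}.
\end{equation}
We also use the bound
\begin{equation}\label{cf}
|E_0e^{\ii u\eta_i}|=\{1-2\omega_i(1-\cos u)\}^{1/2}\le1-\omega_i(1-\cos u).
\end{equation}

\begin{lem}\label{l1}
Let the vectors $(\zeta_i^1,\dots,\zeta_i^k)$, $i\in U$, be independent. Suppose that their entries are centred and bounded by one, and that $E(\zeta_i^j)^2\le n_j/N$ with $n_j\ge1$. Then, for $p\ge2$,
\[
\Big\|\sum\nolimits^{\ne}f_{i_1\dots i_k}\zeta_{i_1}^1\cdots\zeta_{i_k}^k\Big\|_{L^p}\le C_{k,p}(n_1\cdots n_k)^{1/2}|f|_p .
\]
\end{lem}

\begin{proof}
For $k=1$, Rosenthal's inequality bounds the $p$th moment by $C\{(n_1|f|_2^2)^{p/2}+n_1|f|_p^p\}\le Cn_1^{p/2}|f|_p^p$. For general $k$ we use the standard decoupling argument. Colour the units independently and uniformly with $k$ colours. The sum is $k^k$ times the average, over colourings, of the subsum in which each $i_j$ has colour $j$. For a fixed colouring the $k$ groups of variables are independent, and the case $k=1$ can be applied conditionally to each in turn.
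\end{proof}

\begin{lem}\label{l2}
Let $k\ge0$, $p\ge2$ and $K\subset U$ with $|K|\le2$. If $f$ vanishes on tuples that meet $K$, then under Rao--Sampford sampling
\[
E\big(1\{K\subset s\}|G_kf|^p\big)\le C(n/N)^{|K|}n^{-kp/2}|f|_p^p .
\]
The same bound holds under $\Pr_0(\,\cdot\mid Z=0)$.
\end{lem}

\begin{proof}
Partition $U\setminus K$ into $k+1$ blocks, each of which meets every stratum in a set with $\sum\omega_i\ge cn$. Every $k$-tuple misses a block. Split $f$ into $k+1$ pieces according to the first block missed, and let $f'$ be the piece assigned to a block $A$.

By (\ref{cf}) and Fourier inversion, $\Pr_0(Z=0\mid I_i,\,i\notin A)\le Cn^{-H/2}$. In view of (\ref{norm}), every nonnegative function of $(I_i)_{i\notin A}$ has design expectation at most $C$ times its Poisson expectation. Apply this to $1\{K\subset s\}|G_kf'|^p$. Its two factors are independent under $\Pr_0$, and Lemma \ref{l1} applies because $\xi_i/N=\eta_i/(N\pi_i)$ and $N\pi_i\asymp n$. For the last assertion replace $Y$ by $1$.
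\end{proof}

It is well known that the two designs in (C1) are close; see Berger (1998). We need the following rate.

\begin{lem}\label{l3}
The Rao--Sampford and rejective designs with the same inclusion probabilities are at total variation distance $O(n^{-1})$.
\end{lem}

\begin{proof}
It suffices to treat one stratum. Call the two designs $P_S$ and $P_R$, and write $X=X_l$. Let $P_*$ have density proportional to $e^X$ with respect to $\Pr_0(\,\cdot\mid Z=0)$. The function $\log(dP_R/dP_*)$ is affine in the $I_i$, so it has the same mean under $P_S$ as under $P_R$. Hence the Kullback--Leibler divergences satisfy
\[
\mathrm{KL}(P_S\|P_R)=\mathrm{KL}(P_S\|P_*)-\mathrm{KL}(P_R\|P_*)\le\mathrm{KL}(P_S\|P_*).
\]
Now $dP_S/dP_*=\rho/E_*\rho$, where $\rho=(1+X)e^{-X}\in[1-X^2,1]$. Since $|X|\le C$ when $Z=0$, Lemma \ref{l2} gives $E_*X^4\le Cn^{-2}$. Thus $\mathrm{KL}(P_S\|P_*)\le\mathrm{Var}_*(\rho)/(E_*\rho)^2\le Cn^{-2}$. Pinsker's inequality completes the proof.
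\end{proof}

By Lemma \ref{l3}, it is enough to prove Theorems \ref{t2}--\ref{t4} for Rao--Sampford sampling, which we now assume.

Write $V=\Ot(\delta_n)$ if $\Pr(|V|>n^\epsilon\delta_n)=O(n^{-A})$ for all $\epsilon,A>0$. For quantities indexed by sampled units or pairs, this notation refers to their maximum. Call an array \emph{regular} if $|f|_p$ is bounded for every $p$. For a double array $F$ we require this of the diagonal $(F_{ii})$ too. Sums, products and partial averages of regular arrays are regular. By Lemma \ref{l2} and Markov's inequality, the sampled entries of a regular single or double array are $\Ot(1)$, and $Gf$ and $GF_{i\cdot}$ are $\Ot(n^{-1/2})$.

Put $G^2F=N^{-2}\sum_{i,j}F_{ij}\xi_i\xi_j$, with the diagonal included. Since $\xi_i^2=\{q_i+(q_i-\pi_i)\xi_i\}/\pi_i$, a regular $F$ satisfies
\begin{equation}\label{diag}
G^2F=G_2F+\sum_i\frac{q_iF_{ii}}{N^2\pi_i}+\Ot(n^{-3/2})=\Ot(n^{-1}).
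\end{equation}

The next proof combines the Fourier representation of Erd\H os and R\'enyi (1959) with a randomized form of the block argument used for $U$-statistics by Bickel et al.\ (1986).

\begin{lem}\label{l4}
Let $r$ be any regular array for which the $\sigma$ defined by {\rm(\ref{a})} satisfies $n\sigma^2\ge c$. Suppose that $W=L+\sigma^{-1}G^2F+k_0+\Ot(n^{-1})$, where $F$ is regular and $k_0=O(n^{-1/2})$ is nonrandom. Then
\[
\sup_z\Big|\Pr(W\le z)-\Phi(z)+\phi(z)\Big\{\frac\kappa6(z^2-1)+\cE_F(z)+k_0\Big\}\Big|
\]
is $O(n^{-1/2})$. Under {\rm(C5)} it is $O(n^{-1+\epsilon})$ for every $\epsilon>0$.
\end{lem}

\begin{proof}
Here $\sigma\asymp n^{-1/2}$ and $\sqrt n\,a$ is regular. We may take $F$ symmetric. Write $Q=\sigma^{-1}G_2F=\sum^{\ne}b_{ij}\eta_i\eta_j$, where $b_{ij}=F_{ij}/(\sigma N^2\pi_i\pi_j)$, so that $(n^{3/2}b_{ij})$ is regular. Put
\[
k_1=-\sum_l\frac1{D_l}\sum_{i\ne j\in U_l}b_{ij}\omega_i\omega_j,\qquad
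k_3=\frac\kappa6+\sum\nolimits^{\ne}b_{ij}\omega_i\omega_ja_ia_j .
\]
Fix a small $\epsilon>0$. Let $t_n=n^{1-\epsilon}$ under (C5), and otherwise let $t_n=\delta\sqrt n$ for a small constant $\delta$. We claim that, uniformly for $|t|\le t_n$,
\begin{equation}\label{claim}
Ee^{\ii t(L+Q)}=e^{-t^2/2}\{1+\ii tk_1+(\ii t)^3k_3\}+O(n^{-1+C\epsilon}),
\end{equation}
where the $C$ in the exponent depends only on $H$.

By Fourier inversion, the left side is $\mathcal J(t)/\mathcal J(0)$, where
\[
\mathcal J(t)=(2\pi)^{-H/2}\int_{\{|u_l|\le\pi\sqrt{D_l},\ l\le H\}}E_0\Big\{Ye^{\ii tQ}\prod_ie^{\ii\vartheta_i\eta_i}\Big\}\,du
\]
and $\vartheta_i=ta_i+u_l/\sqrt{D_l}$ for $i\in U_l$. Let $\rho^2=t^2+|u|^2$ and $\varphi_i=E_0e^{\ii\vartheta_i\eta_i}$. Then $\sum\omega_i\vartheta_i^2=\rho^2$, and $\sum\omega_i|\vartheta_i|^k\le C\rho^kn^{1-k/2}$ for each $k$.

\emph{Step 1: the region $\rho\le n^\epsilon$.} We have $\sum|\varphi_i-1|^2\le\sum\omega_i\vartheta_i^4\le Cn^{-1+4\epsilon}$. Taylor's formula gives
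\begin{gather*}
\prod_i\varphi_i=e^{-\rho^2/2}\Big\{1-\frac\ii6\sum_i\omega_i(q_i-\pi_i)\vartheta_i^3\Big\}+O(n^{-1+C\epsilon}),\\
E_0(\eta_ie^{\ii\vartheta_i\eta_i})/\varphi_i=\ii\omega_i\vartheta_i+O(\omega_i\vartheta_i^2).
\end{gather*}
By Lemma \ref{l1}, $X_l$ and $Q$ are $O(n^{-1/2})$ in every $L^p(\Pr_0)$. So $Ye^{\ii tQ}$ differs from $1+\sum_lX_l+\ii tQ$ by $O\{(1+t^2)/n\}$ in $L^1(\Pr_0)$. By independence and H\"older's inequality, the integrand is, up to $O(n^{-1+C\epsilon})$,
\[
e^{-\rho^2/2}\Big\{1-\frac\ii6\sum_i\omega_i(q_i-\pi_i)\vartheta_i^3+\ii\sum_l\sum_{U_l}\frac{\omega_iq_i\vartheta_i}{D_l}-\ii t\sum\nolimits^{\ne}b_{ij}\omega_i\omega_j\vartheta_i\vartheta_j\Big\}.
\]
The integral of this expression over $\{u:\rho>n^\epsilon\}$ is smaller than any power of $n^{-1}$, so we may integrate it over $\mathbb R^H$. For $i\in U_l$, Gaussian integration replaces $\vartheta_i$ by $ta_i$, $\vartheta_i^3$ by $t^3a_i^3+3ta_i/D_l$, and $\vartheta_i\vartheta_j$ by $t^2a_ia_j+1\{j\in U_l\}/D_l$. The terms linear in $t$ from the first two sums cancel, because $q_i-\pi_i=2q_i-1$ and $\sum_{U_l}\omega_ia_i=0$. What remains is the main term of (\ref{claim}).

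\emph{Step 2: the region $\rho>n^\epsilon$.} We first show that
\[
\Psi:=\sum_i\omega_i(1-\cos\vartheta_i)\ge c\min(\rho^2,n).
\]
If $\rho\le\delta_1\sqrt n$ with $\delta_1$ small, then $\Psi\ge\rho^2/2-C\rho^4/n\ge\rho^2/4$. If $\rho>\delta_1\sqrt n$ and $|t|\le\delta\sqrt n$, with $\delta$ small enough in terms of $\delta_1$, then
\[
\Psi\ge\sum_lD_l\{1-\cos(u_l/\sqrt{D_l})\}-|t|\sum_i\omega_i|a_i|\ge2|u|^2/\pi^2-\delta n\ge cn .
\]
If $\delta\sqrt n<|t|\le n^{1-\epsilon}$, then (C5) gives $\Psi\ge D_1-|\sum_{U_1}\omega_ie^{\ii ta_i}|\ge cn$.

Now mark each unit with probability $\nu=n^\epsilon/\min(\rho^2,n)\in[n^{-1},1]$, independently of everything else. Let $\iota_i$ be the indicator that $i$ is marked. Write $Q=Q_0+Q_1$, where $Q_0$ is the sum over pairs of unmarked units and
\[
Q_1=\sum\nolimits^{\ne}b_{ij}(2\iota_i-\iota_i\iota_j)\eta_i\eta_j .
\]
Lemma \ref{l1} gives $\|tQ_1\|_{L^p}\le C_p|t|(\nu/n)^{1/2}\le C_pn^{-\epsilon/2}$ for every $p$. Since $E_0Y^2\le C$, replacing $e^{\ii tQ_1}$ by its Taylor polynomial of degree $p-1$ changes the integrand by $O(n^{-p\epsilon/2})$.

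For $k<p$, expand $YQ_1^k$ into monomials in the $\eta_i$ and $\iota_i$. A monomial involves a set $K$ of at most $2k+H$ units. The marked units outside $K$ occur neither in the monomial nor in $Q_0$. Given the marks, they can be integrated out, each giving a factor $\varphi_i$. Bound the marks in the monomial by one. Its contribution is then at most the expected modulus of the remaining monomial, multiplied by
\[
E\prod_{i\notin K}|\varphi_i|^{\iota_i}=\prod_{i\notin K}\{1-\nu(1-|\varphi_i|)\}\le Ce^{-\nu\Psi}\le Ce^{-cn^\epsilon},
\]
where we used (\ref{cf}). These expected moduli have sum at most
\[
E_0\Big\{\prod_l\Big(1+D_l^{-1}\sum_{U_l}|\eta_i|\Big)\Big(3\sum\nolimits^{\ne}|b_{ij}\eta_i\eta_j|\Big)^k\Big\}.
\]
By $|\eta_i|\le\eta_i+2\pi_i$ and Lemma \ref{l1}, this is at most a power of $n$. As $p$ is arbitrary, the integrand is $O(n^{-A})$ for every $A$. The domain of integration has volume $O(n^{H/2})$, so this region is negligible. Thus $\mathcal J(t)$ equals the right side of (\ref{claim}), and division by $\mathcal J(0)$ proves the claim.

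\emph{Step 3: inversion.} For $|t|\le n^{-1}$ the error in (\ref{claim}) is also $O(|t|)$, since $E|L+Q|=O(1)$. Esseen's smoothing inequality now gives, uniformly in $z$,
\[
\Pr(L+Q\le z)=\Phi(z)-\phi(z)\{k_1+k_3(z^2-1)\}+O(n^{-1+C\epsilon}\log n+t_n^{-1}).
\]
By (\ref{diag}), $W-L-Q$ is the constant $k_0+\sum_iq_iF_{ii}/(\sigma N^2\pi_i)=O(n^{-1/2})$ plus a term $\Ot(n^{-1})$. Passing to $W$ adds this constant to $k_1$, with a further error $O(n^{-1+\epsilon})$. Restoring the terms $i=j$ in $k_1$ and $k_3$ changes them by $O(n^{-3/2})$ and produces the stated polynomial. Since $\epsilon$ is arbitrary, the lemma follows.
\end{proof}

Both remaining proofs use the following identity. Let $K\subset s$ with $|K|=j\le\min(2,m)$, and let $(N)_k=N(N-1)\cdots(N-k+1)$. Expanding products of $d_iI_i=1+\xi_i$ gives
\begin{equation}\label{id}
\binom{N-j}{m-j}^{-1}\sum_{K\subset J\subset s}d_{J\setminus K}(h_J-\theta_N)
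=\sum_{k=0}^{m-j}\binom{m-j}k\frac{N^k}{(N-j)_k}\,G_kh^{(j+k)}_{K\cup\,\cdot}\,,
\end{equation}
where the arrays are set to zero on tuples that meet $K$. Here $N^k/(N-j)_k=1+O(n^{-1})$. If $h$ has bounded $p$th moments, Lemma \ref{l2} and Jensen's inequality give
\begin{equation}\label{idb}
E\sum_{K\subset s,\,|K|=j}\big|G_kh^{(j+k)}_{K\cup\,\cdot}\big|^p\le Cn^{j-kp/2}.
\end{equation}
Both statements remain true with $h_J-\theta_N$ and all the $h^{(k)}$ replaced by $1$. Note also that (C1) and (C2) imply $P_Ng^2\ge P_Nr^2\ge cn\sigma^2\ge c$.

\begin{proof}[Proof of Theorem \ref{t2}]
Apply (\ref{id}) and (\ref{idb}) with $p=2$ and $j=0,1$. Both $M/\binom Nm$ and $\hat N/N$ are $1+O_p(n^{-1/2})$, and substitution in (\ref{pv}) gives
\[
\hat\theta-\theta_N=Gg+O_p(n^{-1}),\qquad\sum_s(\hat v_i-\hat\theta-g_i)^2=O_p(1).
\]
If $f$ is uniformly integrable, then $Gf=o_p(1)$. To see this, truncate $f$, and use Lemma \ref{l2} for the bounded part and $E|Gf|\le2P_N|f|$ for the rest. A union bound also gives $\max_s|f_i|=o_p(n)$. By (C3), these facts apply to $g^2$, $r^2$, $na^2$, $xx^\top$ and $xg$. Hence $\hat\Sigma-\Sigma$ and $\hat B-B$ are $o_p(1)$. Since $\hat x=Gx+O_p(n^{-1})=O_p(n^{-1/2})$, we obtain
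\[
\tilde\theta-\theta_N=\sigma L+o_p(n^{-1/2}),\qquad\sum_s(\hat r_i-r_i)^2=o_p(n),\qquad\max_s|\tilde w_i/\tilde d_i-1|=o_p(1).
\]

The statistic $\hat\sigma$ is a seminorm of the vector $(\tilde d_i\hat r_i)_{i\in s}$, bounded by its Euclidean norm. Replacing this vector by $(r_i/(N\pi_i))_{i\in s}$ changes $\hat\sigma$ by $o_p(n^{-1/2})$, and turns $\hat\sigma^2/\sigma^2$ into
\[
\sum_sq_ia_i^2-\sum_l\frac{(\sum_{s_l}q_ia_i)^2}{\sum_{s_l}q_i}=1+o_p(1).
\]
So $\hat\sigma/\sigma\to1$ in probability.

In the notation of Theorem \ref{t1}, both posteriors have $\theta^*=\tilde\theta$ and $\tau=\hat\sigma$. Also $S^2=P_Nr^2+o_p(1)$ for $\Pi_d$ and $S^2=P_Ng^2+o_p(1)$ for $\Pi_w$. Thus $n^*$ has exact order $n$, $b=O_p(1)$ and $\max_s|u_i|=o_p(n^{1/2})$, so $\Delta=o_p(1)$. Since $\theta_N$ is bounded, the ratio $\varpi(\tilde\theta+\hat\sigma t)/\varpi(\tilde\theta)$ is bounded and tends to one locally uniformly in $t$, in probability. Theorem \ref{t1} now gives the total variation statement.

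For asymptotic normality of $L$, truncate $r$ at a large constant, and write $r=r'+r''$ with $r'$ bounded. Both $\|Gr''\|_{L^2}$ and the change in $\sigma$ caused by the truncation are at most $Cn^{-1/2}|r''|_2$. By (C3), $|r''|_2$ can be made uniformly small. Lemma \ref{l4}, applied to $r'$ with $F=0$, therefore shows that $L$ converges in law to $\mathcal N(0,1)$.

Finally, the posterior density is positive on an interval and zero elsewhere, so
\begin{equation}\label{dual}
\theta_N\le\theta_\alpha\quad\Longleftrightarrow\quad\Pi(\theta>\theta_N)\ge1-\alpha .
\end{equation}
The variable $\Pi(\theta>\theta_N)=\Phi(L)+o_p(1)$ is asymptotically uniform, which proves the last assertion.
\end{proof}

\begin{proof}[Proof of Theorems \ref{t3} and \ref{t4}]
Under (C2) and (C4), the arrays $g$, $r$, $\sqrt n\,a$, $\chi$, $\beta$, $F^0$ and $F^1$ are regular.

\emph{Step 1: the estimator and the residuals.} By (\ref{idb}), the $k$th term of (\ref{id}) is $\Ot(n^{-k/2})$. The case $j=0$ gives $M=\binom Nm\{1+mG1+\Ot(n^{-1})\}$ and
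\[
\hat\theta-\theta_N=(Gg+\tfrac12G^2\psi)(1-mG1)+\Ot(n^{-3/2})=Gg+\tfrac12G^2\chi+\Ot(n^{-3/2}).
\]
The case $j=1$ gives
\begin{align*}
\hat g_i&=\{1-(m-1)G1\}(g_i+G\psi_{i\cdot}-mGg)+\Ot(n^{-1})\\
&=g_i(1+G1)+G\chi_{i\cdot}+\Ot(n^{-1}).
\end{align*}
The case $j=2$ gives $\hat\psi_{ij}=\psi_{ij}+\Ot(n^{-1/2})$.

For regular $F$ we have
\begin{equation}\label{swap}
\frac1N\sum_{i\in s}d_iGF_{i\cdot}-\frac1N\sum_{i\in U}GF_{i\cdot}=G^2F=\Ot(n^{-1}).
\end{equation}
Also $\hat x=Gx/(1+G1)$ and $\hat\Sigma=\Sigma+\Ot(n^{-1/2})$. Using (\ref{swap}), $P_Nr=0$ and $P_N(xr)=0$, we find
\begin{align*}
\hat B-B&=\hat\Sigma^{-1}\sum_s\tilde d_i(x_i-\hat x)(r_i+g_iG1+G\chi_{i\cdot})+\Ot(n^{-1})\\
&=G\beta+B\,G1+\Ot(n^{-1}).
\end{align*}
Put $V_{ij}=\chi_{ij}-x_i^\top\beta_j+B^\top x_j$. Substitution in the definitions of $\tilde\theta$ and $\hat r_i$ yields
\begin{equation}\label{exp}
\tilde\theta-\theta_N=\sigma L+G^2F^0+\Ot(n^{-3/2}),\qquad
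\tilde d_i\hat r_i=\frac{r_i+GV_{i\cdot}}{N\pi_i}+\Ot(n^{-2}).
\end{equation}

\emph{Step 2: Studentization.} The value of $\hat\sigma^2$ is unchanged if a constant is subtracted from $\tilde d_i\hat r_i$ within a stratum. We may therefore replace $\tilde d_i\hat r_i$ by $\sigma a_i+GV_{i\cdot}/(N\pi_i)+\Ot(n^{-2})$. The $q_i$-weighted sum of these values over $s_l$ is $\Ot(n^{-1/2})$, because $\sum_{U_l}\omega_ia_i=0$. As $\sum_{s_l}q_i=D_l\{1+\Ot(n^{-1/2})\}$, centring contributes only $\Ot(n^{-2})$ to $\hat\sigma^2$. Expanding the square and using (\ref{swap}) gives
\[
\frac{\hat\sigma^2}{\sigma^2}=\sum_sq_ia_i^2+\frac2\sigma\sum_sd_i\mu_iGV_{i\cdot}+\Ot(n^{-1})=1+2Gf^*+\Ot(n^{-1}),
\]
where $f^*_j=\frac12N\omega_ja_j^2+\sigma^{-1}\sum_i\mu_iV_{ij}$ is regular. Hence
\begin{equation}\label{T}
T:=\frac{\tilde\theta-\theta_N}{\hat\sigma}=L+\sigma^{-1}G^2F^*+\Ot(n^{-1}),\qquad F^*_{ij}=F^0_{ij}-r_if^*_j .
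\end{equation}
It follows from (\ref{a}) that $\mu^\top r=\sigma$, and that
\begin{equation}\label{rank}
\cE_F(z)=z^2\mu^\top f\qquad\text{if }F_{ij}=r_if_j .
\end{equation}
Now $\mu^\top f^*=\frac12\sum\omega_iq_ia_i^3+\sigma^{-1}\mu^\top V\mu$ and $V_{ij}-F^0_{ij}=\frac12\chi_{ij}+B^\top x_j$. Comparison with (\ref{A}) shows that
\begin{equation}\label{poly}
\frac\kappa6(z^2-1)+\cE_{F^*}(z)=A_0+A_2z^2 .
\end{equation}

\emph{Step 3: the posterior.} Steps 1 and 2 give $\tilde w_i/\tilde d_i=1+\Ot(n^{-1/2})$, and $\Delta=\Ot(n^{-1/2})$ for both posteriors. For $\Pi_d$, put $\varepsilon_i=-\hat x^\top\hat\Sigma^{-1}(x_i-\hat x)$. Then (\ref{ck}) reads
\[
c_1=\frac1{\hat\sigma}\sum_s\tilde d_i\hat r_i\varepsilon_i^2,\qquad
c_2=\frac1{S^2}\sum_s\tilde d_i\hat r_i^2\varepsilon_i,\qquad
c_3=\frac{\hat\sigma}{3S^4}\sum_s\tilde d_i\hat r_i^3 .
\]
For $\Pi_w$ we have $c_1=c_2=0$ and $c_3=\hat\sigma\sum_s\tilde w_i(\hat v_i-\tilde\theta)^3/(3S^4)$. In both cases $c_1,c_2,c_3$ are $O_p(n^{-1/2})$, and
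\begin{equation}\label{cs}
c_3=\gamma+\Ot(n^{-1}),\qquad c_1-c_2T=\sigma^{-1}G^2F^1+\Ot(n^{-1}).
\end{equation}

Outside an event whose probability is smaller than any power of $n^{-1}$, each prior under consideration has $\varpi(\tilde\theta+\hat\sigma t)/\varpi(\tilde\theta)\le C$. Moreover, uniformly in $t$,
\[
\varpi(\tilde\theta+\hat\sigma t)/\varpi(\tilde\theta)=1+p_1t+p_2t^2+p_3t^3+(1+t^6)\Ot(n^{-1}),
\]
with $p_k=\Ot(n^{-1/2})$. For a fixed prior this follows from Taylor's formula and boundedness, with $p_1=\sigma\varpi'(\theta_N)/\varpi(\theta_N)$ and $p_2=p_3=0$. For (\ref{prior}) it follows from $|\tanh y-y|\le y^2$ and the bound (\ref{Ahat}) below.

Multiply the two densities in (\ref{tv}) by this ratio and renormalize. Then (\ref{tv}) holds for the new posterior, with $c_k$ replaced by $c_k'=c_k+p_k$ and with right side $\Ot(n^{-1})$. This proves the total variation statement in Theorem \ref{t3}. Integrating over $t>-T$ and using $T=\Ot(1)$, we obtain
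\begin{equation}\label{W}
\Pi(\theta>\theta_N)=\Phi(W)+\Ot(n^{-1}),\qquad W=T+c_1'-c_2'T+c_3'(T^2+2).
\end{equation}

\emph{Step 4: a fixed prior.} By (\ref{T}) and (\ref{cs}), $W$ has the form required in Lemma \ref{l4}, with
\[
F_{ij}=F^*_{ij}+F^1_{ij}+\gamma\sigma^{-1}r_ir_j,\qquad k_0=2\gamma+p_1 .
\]
By (\ref{rank}) and (\ref{poly}), the polynomial in that lemma is $R$. Since $R$ is even,
\[
\Pr\{\Phi(W)\ge1-\alpha\}=\Pr(W\ge-z_\alpha)=\alpha+\phi(z_\alpha)R(z_\alpha)+O(\delta_n)
\]
uniformly in $\alpha$. Here $\delta_n=n^{-1/2}$ in general, and $\delta_n=n^{-1+\epsilon}$ under (C5).

By (\ref{dual}) and (\ref{W}), $\Pr(\theta_N\le\theta_\alpha)$ lies, up to $O(n^{-1})$, between the values of the left side at $\alpha\pm n^{-1+\epsilon}$. Extend the function $\alpha\mapsto\phi(z_\alpha)R(z_\alpha)$ by zero outside $(0,1)$. Its derivative $R'(z_\alpha)-z_\alpha R(z_\alpha)$ has norm $O(n^{-1/2})$ in $L^2(0,1)$. By the Cauchy--Schwarz inequality, the function changes by $O(n^{-1+\epsilon/2})$ under this shift of $\alpha$. Theorem \ref{t3} follows.

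\emph{Step 5: the matching prior.} By Steps 1 and 2, each of $\hat g$, $\hat\psi$, $\hat r$, $\sqrt n\,\hat a$, $\hat B$, $\hat\Sigma$ and $\sqrt n\,\hat\sigma$ differs from its population counterpart by $\Ot(n^{-1/2})$, uniformly over the sample. For regular arrays,
\[
\sum_s\tilde d_if_i=P_Nf+\Ot(n^{-1/2}),\qquad
\sum_{i,j\in s}\tilde d_i\tilde d_jF_{ij}=\frac1{N^2}\sum_{i,j\in U}F_{ij}+\Ot(n^{-1/2}),
\]
as one sees by writing $d_iI_i=1+\xi_i$. The estimates of $\beta_j$ and $D_l/n$ therefore have the same accuracy. Each of $\sqrt nA_0$ and $\sqrt nA_2$ is a finite sum of single and double population means of regular arrays, multiplied by bounded factors formed from $(\sqrt n\sigma)^{-1}$ and $n/D_l$. Hence
\begin{equation}\label{Ahat}
\hat A_0=A_0+\Ot(n^{-1}),\qquad\hat A_2=A_2+\Ot(n^{-1}).
\end{equation}
For the prior (\ref{prior}) we have $c_1'=2\hat A_2-\hat A_0$, $c_2'=0$ and $c_3'=-\hat A_2$. So the variable in (\ref{W}) is
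\[
W=T-A_0-A_2L^2+\Ot(n^{-1}).
\]
By (\ref{T})--(\ref{poly}), the polynomial in Lemma \ref{l4} vanishes identically for this $W$. The argument of Step 4, with $R=0$, proves Theorem \ref{t4}.
\end{proof}

\end{document}
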